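# The Minimax Adaptive Regret of Block-Updated FIR Filters

Claude

*Autonomous unpublished manuscript*

***Abstract*—Moon's universal switching FIR filter holds its coefficients fixed over blocks of $\log n$ samples, and he asked whether his $O(\log^2 n)$ bound on its adaptive expected regret is tight. An $O(\log n)$ bound is known for blocks of constant length. We show that the extra logarithm cannot be removed at Moon's update rate. For bounded signals in bounded i.i.d. noise, a filter that updates at $J$ instants fixed in advance, however spaced, has adaptive regret $\Omega((n/J)\log J)$, although its ordinary regret can be $O(n/J+\log J)$. When the number and the lengths of the blocks tend to infinity, and the signal bound $K$ is at least twice the noise bound, we find the exact leading constant for every filter order $d$. It lies between $dK^2/27$ and $3dK^2/4$, and equal blocks attain it. With $n/\log n$ scheduled updates, the best switching filter with $m$ segments can be matched asymptotically if and only if $m=o(n/\log n)$.**

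***Index Terms*—Adaptive regret, block adaptation, FIR MMSE filtering, minimax lower bound, universal filter.**

## I. Introduction

A universal filter estimates an arbitrary bounded signal from its noisy observations nearly as well as the best finite-impulse-response (FIR) filter for that signal. Moon and Weissman [1] obtained $O(\log n)$ expected regret for this problem. Moon [2] asked for a guarantee on every time interval, that is, for small adaptive regret [3]. His filter recomputes its coefficients once every $\log n$ samples. He gave an $O(\log^2 n)$ bound and left its tightness open. Garber and Hazan [4] reached $O(\log n)$ by updating every $2d$ samples, where $d$ is the filter order. Neither [2] nor [4] proves a lower bound.

In this correspondence, we determine what can be achieved with a given number of scheduled updates. With $n/\log n$ updates, a suitable schedule keeps the ordinary regret at $O(\log n)$, but no schedule brings the adaptive regret below order $\log^2 n$. For long blocks, and a signal bound at least twice the noise bound, we also identify the minimax constant.

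The closest precedents come from prediction and coding. Weinberger and Ordentlich [5] showed that a delay of $k$ samples essentially turns a prediction game of length $n$ into $k$ games of length $n/k$, which suggests our rate for equal blocks. Merhav [6] split the redundancy of piecewise stationary sources into a cost for parameters and a cost for transitions, and our constant has the same two parts. Sherman and Koren [7] studied ordinary regret when the number of changes of action is limited. These results do not give a converse for filtering. Here the adversary chooses a waveform without seeing the noise, while the filter sees noisy samples that enter the loss of its next block. We remove this advantage exactly by placing copies of the noise in the signal.

Several tools are borrowed. The converse uses the van Trees inequality [8] and a change of measure from quickest detection [9]. The matching filter uses an exponential potential with expert-dependent rates [10], the central condition [11], and a corrected follow-the-leader rule in the spirit of [12]. Lemma 1 is a version of the curvature criterion for mixability [13].

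Section II sets up the problem, Section III proves the results, and Section IV evaluates the constant.

## II. Notation and Problem Setting

### A. Notations

We observe $Y_t=x_t+N_t$ for $1\le t\le n$, where $|x_t|\le K$ and $K>0$. The noise is i.i.d. with mean zero, variance $\sigma^2>0$, and $|N_t|\le B$. We normalize $\sigma=1$ and write $\rho=K^2$. In general, one sets $\rho=K^2/\sigma^2$ and multiplies every regret by $\sigma^2$.

Let $\mathbf Y_t=[Y_t,\ldots,Y_{t-d+1}]^\top$, with $Y_t=0$ for $t\le0$, and let $\mathbf e=[1,0,\ldots,0]^\top$. Norms are Euclidean or spectral, and $\|\mathbf v\|_H^2=\mathbf v^\top H\mathbf v$. Logarithms are natural, and $D(\cdot\|\cdot)$ is the Kullback–Leibler divergence. The order $d$, the bound $K$, and the noise law are fixed in all asymptotic statements.

### B. Problem Setting

*Definition 1:* A *block filter* divides $\{1,\ldots,n\}$ in advance into $J$ consecutive blocks of lengths $k_1,\ldots,k_J$. On block $j$ it outputs $\hat X_t=\mathbf w_j^\top\mathbf Y_t$, where $\mathbf w_j\in\mathbb R^d$ is any measurable function of the observations before that block. We write $k=n/J$.

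The expected regret on an interval $\mathcal I$ is

$$E\sum_{t\in\mathcal I}(x_t-\hat X_t)^2-\min_{\mathbf w\in\mathbb R^d}E\sum_{t\in\mathcal I}(x_t-\mathbf w^\top\mathbf Y_t)^2 .$$

Let $R(n)$ be its supremum over signals for $\mathcal I=[1,n]$, and let $R_{\rm A}(n)$ be its supremum over signals and intervals. Let $R_m(n)$ be the worst-case expected regret against the best switching FIR filter with at most $m$ segments.

We describe coefficients by $\mathbf v=\mathbf e-\mathbf w$, and write $\hat{\mathbf v}_j=\mathbf e-\mathbf w_j$. Define

$$H_j=\frac1{k_j}\sum_{t\in\text{block }j}\mathbf Y_t\mathbf Y_t^\top,\qquad \ell(\mathbf v,H)=\mathbf v^\top H\mathbf v-2\mathbf e^\top\mathbf v .$$

Since $x_t-\mathbf w^\top\mathbf Y_t=\mathbf v^\top\mathbf Y_t-N_t$, a vector $\mathbf v$ determined by the signal and the earlier noise has expected squared error $k_j(1+E\,\ell(\mathbf v,H_j))$ on block $j$. This is the unbiasedness relation of [1]. For $H\succ0$,

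$$\ell(\mathbf v,H)-\ell(H^{-1}\mathbf e,H)=\|\mathbf v-H^{-1}\mathbf e\|_H^2. \tag{1}$$

We use the following consequence of the Gohberg–Semencul formula [14].

**(T)** *A positive definite symmetric Toeplitz matrix $H$ is determined by $H^{-1}\mathbf e$.*

Let $\mathcal A$ be the set of matrices $I+[EX_aX_b]_{a,b=1}^d$, where $X$ ranges over stationary processes with values in $[-K,K]$. This set is compact and convex. It contains $I$ and, through sinusoids with random phase, every $I+\frac\rho2[\cos\omega(a-b)]_{a,b}$. It therefore affinely spans the $d$-dimensional space of symmetric Toeplitz matrices.

*Definition 2:* For a law $\mu$ on matrices with positive definite mean, put

$$H_\mu=E_\mu H,\qquad \mathbf v_\mu=H_\mu^{-1}\mathbf e,\qquad \Sigma_\mu=\operatorname{Cov}_\mu(H\mathbf v_\mu).$$

Let $\tau(\mu)$ and $\lambda(\mu)$ be the trace and the largest eigenvalue of $H_\mu^{-1}\Sigma_\mu$. Define

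$$\Gamma(\mathbf u)=\sup_{\mu_0,\mu_1}\frac{[\ell(\mathbf v_{\mu_0},H_{\mu_1})-\ell(\mathbf u,H_{\mu_1})]_+}{D(\mu_1\|\mu_0)},\qquad
\kappa_d=\sup_\mu\{\tau(\mu)+\Gamma(\mathbf v_\mu)\}, \tag{2}$$

where all laws are on $\mathcal A$ and $0<D(\mu_1\|\mu_0)<\infty$.

The term $\tau$ will be the cost of learning the best coefficients, and $\Gamma$ the cost of noticing that they have changed.

*Remark:* Call a law *regular* if its support is finite and affinely spans the symmetric Toeplitz matrices. Then $\Sigma_\mu\succ0$. Indeed, if $S$ is symmetric Toeplitz and $S\mathbf v_\mu=0$, then (T) applied to $H_\mu+sS$ for small $s$ gives $S=0$.

In (2), we may take $\mu$ and $\mu_0$ regular and $\mu_1$ finitely supported. To see this, apply one fine quantizer to all three laws. This changes moments arbitrarily little and does not increase $D$. Then mix $\mu$ and $\mu_0$ with a small amount of a regular law. A positive numerator stays positive, so the denominator does not vanish.

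## III. Main Results

### A. Three Preliminary Lemmas

Let $\tau^*$ and $\lambda^*$ be the suprema of $\tau(\mu)$ and $\lambda(\mu)$ over laws on $\mathcal A$. Both are positive and finite.

*Lemma 1:* For every law $\mu$ on $\mathcal A$ and every $\mathbf u$, we have $\Gamma(\mathbf v_\mu)\ge2\lambda(\mu)$ and $\Gamma(\mathbf u)\le2\lambda^*$. Consequently,

$$(1+2/d)\,\tau^*\le\kappa_d\le\tau^*+2\lambda^*\le3\tau^*. \tag{3}$$

*Proof:* For the first bound, assume $\lambda(\mu)>0$ and choose $\mathbf h\ne0$ with $\Sigma_\mu\mathbf h=\lambda(\mu)H_\mu\mathbf h$. Take $\mu_1=\mu$ and $d\mu_0=(1+s\mathbf h^\top(H\mathbf v_\mu-\mathbf e))\,d\mu$. Then $\mathbf v_\mu-\mathbf v_{\mu_0}=sH_{\mu_0}^{-1}\Sigma_\mu\mathbf h$. By (1), the numerator in (2) is $s^2\lambda(\mu)\mathbf h^\top\Sigma_\mu\mathbf h+O(s^3)$. The denominator is $\frac12s^2\mathbf h^\top\Sigma_\mu\mathbf h+O(s^3)$. Let $s\to0$.

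For the second bound, take finitely supported $\mu_0,\mu_1$. Put $\mu_s=(1-s)\mu_0+s\mu_1$, $f_s=(\mu_1-\mu_0)/\mu_s$, and $\Phi(s)=\mathbf e^\top H_{\mu_s}^{-1}\mathbf e$. Differentiation and Cauchy–Schwarz give

$$\Phi''(s)=2\big\|H_{\mu_s}^{-1/2}E_{\mu_s}[f_s\,(H\mathbf v_{\mu_s}-\mathbf e)]\big\|^2\le2\lambda^*E_{\mu_s}f_s^2 .$$

The numerator in (2) is largest at $\mathbf u=\mathbf v_{\mu_1}$, where it equals

$$\Phi(1)-\Phi(0)-\Phi'(0)\le2\lambda^*\int_0^1(1-s)E_{\mu_s}f_s^2\,ds=2\lambda^*D(\mu_1\|\mu_0).$$

Finally, (3) follows from $\tau(\mu)/d\le\lambda(\mu)\le\tau(\mu)$. ∎

The observed matrices $H_j$ need not lie in $\mathcal A$. Let $\mathcal M_\delta$ be the set of laws $\nu$ on positive semidefinite matrices with entries bounded by $(K+B)^2$ such that $E_\nu\operatorname{dist}(H,\mathcal A)\le\delta$. It is convex and weakly compact. For $\delta\le1/2$, its members satisfy $H_\nu\succeq I/2$, so $\mathbf v_\nu$ lies in $\mathcal V=\{\mathbf v:\|\mathbf v\|\le2\}$.

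*Lemma 2:* Fix $\eta>0$ and $\mathbf u_0\in\mathcal V$. The following hold for all sufficiently small $\delta>0$.

a) If $\nu\in\mathcal M_\delta$, $\|\mathbf u-\mathbf u_0\|\le\delta$, and $\gamma\ge\Gamma(\mathbf u_0)+\eta$, then

$$E_\nu\exp\{[\ell(\mathbf v_\nu,H)-\ell(\mathbf u,H)]/\gamma\}\le1. \tag{4}$$

b) Suppose $\mathbf u_0=A^{-1}\mathbf e$ with $A\in\mathcal A$. For each symmetric $Q$ with $\|Q-A\|\le\delta$, there is a vector $\mathbf b(Q)$ of norm at most $1/\delta$ such that, with $\mathbf g=HQ^{-1}\mathbf e-\mathbf e$,

$$E_\nu[\mathbf g^\top Q^{-1}\mathbf g+2\mathbf b(Q)^\top\mathbf g]\le\kappa_d-\Gamma(\mathbf u_0)+\eta\quad\text{for all }\nu\in\mathcal M_\delta. \tag{5}$$

*Proof:* a) By Jensen's inequality, it suffices to take $\gamma=\Gamma(\mathbf u_0)+\eta$. If the claim fails, (4) fails along sequences $\mathbf u_i\to\mathbf u_0$ and $\nu_i\to\mu$, where $\mu$ is a law on $\mathcal A$.

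Suppose first that $\mathbf v_\mu\ne\mathbf u_0$. Then $f=\ell(\mathbf v_\mu,H)-\ell(\mathbf u_0,H)$ satisfies $E_\mu f<0$ and $E_\mu e^{f/\gamma}\ge1$, so $f$ is not almost surely constant. The law $d\mu_1\propto e^{f/\gamma}d\mu$ has $E_{\mu_1}f\ge\gamma D(\mu_1\|\mu)>0$. Hence $\Gamma(\mathbf u_0)\ge\gamma$, a contradiction.

If $\mathbf v_\mu=\mathbf u_0$, write $\mathbf u_i-\mathbf v_{\nu_i}=s_i\mathbf h_i$, where $0<s_i\to0$ and, along a subsequence, the unit vectors $\mathbf h_i$ converge to $\mathbf h$. The loss difference in (4) is

$$-2s_i\mathbf h_i^\top(H\mathbf v_{\nu_i}-\mathbf e)-s_i^2\mathbf h_i^\top H\mathbf h_i ,$$

and its first term has mean zero. Expanding the exponential to second order and dividing by $s_i^2$ gives $2\mathbf h^\top\Sigma_\mu\mathbf h\ge\gamma\,\mathbf h^\top H_\mu\mathbf h$. Thus $\gamma\le2\lambda(\mu)\le\Gamma(\mathbf u_0)$, again a contradiction.

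b) By the minimax theorem, the best attainable bound in (5) is

$$\max_{\nu\in\mathcal M_\delta}\big\{E_\nu\mathbf g^\top Q^{-1}\mathbf g-(2/\delta)\|E_\nu\mathbf g\|\big\}.$$

Suppose this exceeds the right side of (5) along $\delta_i\to0$, $Q_i\to A$, with maximizers $\nu_i\to\mu$. The first term is bounded, so $E_{\nu_i}\mathbf g\to0$ and $H_\mu\mathbf u_0=\mathbf e$. By (T), $H_\mu=A$. The first term therefore tends to $\tau(\mu)$, giving $\tau(\mu)+\Gamma(\mathbf v_\mu)\ge\kappa_d+\eta$. This contradicts (2). ∎

We next construct the random signals for the converse. They are independent of the noise. Assume $K\ge2B$ or $d=1$.

For each $A\in\mathcal A$, fix a stationary process realizing $A$, multiplied by a fair sign so that it has mean zero. For $d=1$, use i.i.d. fair signs times $\sqrt{A-1}$. Each block receives a random *label* $A$ and is filled with a fresh path of the corresponding process. Its last $d-1$ samples, the *guard*, are then replaced by

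$$X_t=Z_t+Z_t',$$

where $Z_t,Z_t'$ are fresh independent copies of the noise.

On a guard, $Y_t$ is the sum of three i.i.d. variables. By exchangeability, conditionally on the observations in that guard,

$$E[3Z_t^2+6Z_tZ_t'\mid Y]=Y_t^2,\qquad E[9Z_sZ_t\mid Y]=Y_sY_t\quad(s\ne t). \tag{6}$$

Given the label $A$ of block $j$ and all variables of the earlier blocks, the mean of $H_j$ is

$$A^{(j)}+W_j/k_j. \tag{7}$$

Here $A^{(j)}=A+O(1/k_j)$ is deterministic, and $W_j$ collects the products $Y_sY_t$ with both indices in the preceding guard. Products with one index in each block have conditional mean zero. Let $\tilde W_j$ be obtained from $W_j$ by substituting the variables in (6) for these products. It is bounded and does not involve the actual noise. For $d=1$, we have $A^{(j)}=A$ and $W_j=\tilde W_j=0$.

Let $\mathcal G_{j-1}$ be generated by the observations before block $j$ and any parameters used to draw labels. Write $\bar H_j=E[H_j\mid\mathcal G_{j-1}]$. The latest guard is independent of the parameters and of the observations before it, so

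$$E[\tilde W_j\mid\mathcal G_{j-1}]=W_j. \tag{8}$$

*Lemma 3:* Fix a regular $\mu$ and $\epsilon\in(0,1/2)$. Suppose that $d=1$, or that $K\ge2B$ and all blocks are sufficiently long. There is a ball $\mathcal U$ centered at $\mathbf v_\mu$, of radius at most $\epsilon$, and for each $\mathbf v\in\mathcal U$ a rule for drawing labels, called the *$(\mu,\mathbf v)$ rule*, with these properties.

a) Each label $A$ has conditional probability at least $e^{-\epsilon}\mu(A)$.

b) On every block drawn by the rule, $\bar H_j\mathbf v=\mathbf e$ and $\bar H_j\succeq(1-\epsilon)H_\mu$.

c) There are a prior on $\mathcal U$ and a constant $i_0$ for which the following holds. If $\mathbf v$ is drawn independently of the first $s$ blocks and the rule is used from block $s+1$ on, every block filter satisfies

$$E[\ell(\hat{\mathbf v}_{s+i},H_{s+i})-\ell(\mathbf v,H_{s+i})]\ge\frac{(1-\epsilon)^2\tau(\mu)}{i+i_0},\qquad i\ge1. \tag{9}$$

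The ball, the prior, and $i_0$ do not depend on the schedule.

*Proof:* Put $\mathbf g_A=A\mathbf v_\mu-\mathbf e$. Draw the label of block $j$ with probabilities $p_A=\mu(A)(1+\boldsymbol\beta^\top\mathbf g_A)$, which sum to one, where $\boldsymbol\beta$ solves

$$\Big(\sum_Ap_AA^{(j)}+\tilde W_j/k_j\Big)\mathbf v=\mathbf e. \tag{10}$$

This is a linear system with matrix $\sum_A\mu(A)A^{(j)}\mathbf v\mathbf g_A^\top$. Let $\mathbf v\to\mathbf v_\mu$ and, if $d>1$, let $k_j\to\infty$. The matrix tends to $\Sigma_\mu\succ0$. Hence, uniformly in $\tilde W_j$,

$$\boldsymbol\beta\to0,\qquad \partial\boldsymbol\beta/\partial\mathbf v\to-\Sigma_\mu^{-1}H_\mu .$$

For a small ball and long blocks, this proves a) and the inequality in b). The equality in b) follows by conditioning (10) on $\mathcal G_{j-1}$ and using (7) and (8).

For c), reveal all labels, guard variables, paths, and noise samples before block $s+i$. Their joint likelihood depends on $\mathbf v$ only through the probabilities of $i-1$ labels. The conditional Fisher information of each label, $\sum_A\nabla p_A\nabla p_A^\top/p_A$, tends uniformly to $F=H_\mu\Sigma_\mu^{-1}H_\mu$. We may therefore assume that it is at most $F/(1-\epsilon)$.

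Choose a smooth prior compactly supported in $\mathcal U$ with finite Fisher information, and choose $i_0$ so that this information is at most $i_0F$. The van Trees inequality [8] states that the error matrix of any estimator dominates the inverse of the sum of the prior information and the mean data information. Thus

$$E(\hat{\mathbf v}_{s+i}-\mathbf v)(\hat{\mathbf v}_{s+i}-\mathbf v)^\top\succeq\frac{1-\epsilon}{i+i_0}F^{-1}.$$

Now (9) follows from (1), part b), and $\operatorname{tr}(H_\mu F^{-1})=\tau(\mu)$. ∎

*Remark:* The guard is there to make the equality in b) exact. An error of order $1/k$ in that equality would let the filter gain order $1/k$ per block. For $k=\log n$, the total gain would far exceed the regret that we want to prove.

### B. Algorithm and Complexity

We use blocks of a common integer length $k$. The last block absorbs any remainder, which costs $O(k)$ and is ignored below.

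Each $H_j$ is within $O(1/k)$ of a Toeplitz matrix. Moreover, for every signal, its conditional law given the past belongs to $\mathcal M_{\epsilon_k}$, where $\epsilon_k=C/\sqrt k$ and $C$ depends only on $d,K,B$. Indeed, repeating the clean block periodically with a random shift gives a member of $\mathcal A$. The matrix $H_j$ differs from it by $O(1/k)$ plus an average of bounded, centered, $d$-dependent terms independent of the past.

Fix $\eta>0$. Cover $\mathcal A$ by finitely many open balls of symmetric matrices, with centers $A_c\in\mathcal A$ and radii $\delta_c/10$. Here $\delta_c\le1/2$ is given by Lemma 2 at $A_c^{-1}\mathbf e$, and $\mathbf b_c$ denotes the corresponding map in (5). Put $M=\lceil\log^2J\rceil$. The filter combines two kinds of experts.

1) A *learning expert* is specified by a starting block, a ball $c$, and a matrix $Q_0$ in a $1/M$-net of that ball. Numbering its blocks $t=1,2,\ldots$, it computes
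$$Q_t=\frac{MQ_0+H_1+\cdots+H_t}{M+t},\qquad \mathbf z_t=Q_t^{-1}\mathbf e .$$
On block $t$ it proposes $\mathbf z_{t-1}+\mathbf b_c(Q_{t-1})/(M+t)$. It retires after the first block with $\|Q_t-Q_0\|>\delta_c/10$. Its scale is $\gamma=\Gamma(A_c^{-1}\mathbf e)+\eta$.

2) A *constant expert* is specified by a starting block and a point in a $1/J$-net of $\mathcal V$. It proposes that point from then on. Its scale is $\gamma_0=2\lambda^*+\eta$.

3) Each kind receives prior mass $1/2$, spread uniformly. Thus the weight $\pi_i$ of expert $i$ satisfies $\log(1/\pi_i)\le\log J+O(\log\log J)$ for learning experts, and $\log(1/\pi_i)=O(\log J)$ for constant experts.

4) Let $S_{i,j}$ be the filter's loss $\ell$ minus that of expert $i$, summed over the blocks up to $j$ in which $i$ is active. Put
$$\Psi_j=\sum_i\pi_i\exp(S_{i,j}/\gamma_i).$$
The filter chooses $\hat{\mathbf v}_j\in\mathcal V$ to minimize $\max_{\nu\in\mathcal M_{\epsilon_k}}E_{H_j\sim\nu}\Psi_j$.

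All minimizations are of continuous functions over compact sets, so the choices can be made measurably. For large $k$ and $J$, every proposal satisfies (4) with its own scale for all $\nu\in\mathcal M_{\epsilon_k}$. For a learning expert, this holds because its proposals stay within $\delta_c$ of $A_c^{-1}\mathbf e$. For a constant expert, it follows from Lemmas 1 and 2 and the compactness of $\mathcal V$.

For each such $\nu$, the choice $\mathbf v_\nu$ therefore gives $E_\nu\Psi_j\le\Psi_{j-1}$. The objective is convex in $\hat{\mathbf v}_j$ and linear in $\nu$. By the minimax theorem, $\Psi_j$ is a supermartingale for every signal, and

$$E\Psi_j\le1. \tag{11}$$

The filter keeps $O(J^{d+1})$ experts and solves one convex minimax problem per block. It serves to match the converse, and we make no claim of computational efficiency.

### C. Main Theorem

*Theorem 1:* Let $J\to\infty$, with $k=n/J\ge1$.

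a) Every block filter with $J$ blocks satisfies $R_{\rm A}(n)\ge(\kappa_1-o(1))\,k\log J$.

b) If $K\ge2B$ and the shortest block length tends to infinity, every such filter satisfies $R_{\rm A}(n)\ge(\kappa_d-o(1))\,k\log J$.

c) If $k\to\infty$, there is a block filter with at most $J$ blocks, all of length $\lceil k\rceil$ except for a possibly longer last one, with $R_{\rm A}(n)\le(\kappa_d+o(1))\,k\log J$.

*Remark:* The lower bounds hold even if the filter knows the noise law. The filter in c) uses only its variance and the bound $B$.

*Proof of b):* Fix regular laws $\mu,\mu_0$ and a law $\mu_1$ with $D=D(\mu_1\|\mu_0)<\infty$ and

$$\Delta=\ell(\mathbf v_{\mu_0},H_{\mu_1})-\ell(\mathbf v_\mu,H_{\mu_1})>0 .$$

By the remark after Definition 2 and Lemma 1, $\tau(\mu)+\Delta/D$ can be made arbitrarily close to $\kappa_d$. Fix a small $\epsilon>0$. We may assume $R_{\rm A}(n)\le\kappa_dk\log J$.

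Put $k'=\lceil k/\epsilon\rceil$ and cut every block of length at least $2k'$ into pieces with lengths in $[k',2k')$. The filter is still a block filter for this finer schedule, whose number of blocks $J'$ satisfies $J\le J'\le(1+\epsilon)J$. Let $k_j$ now denote the new lengths, with $k_j=0$ for $j>J'$.

Let $P$ be the law under which every block follows the $(\mu_0,\mathbf v_{\mu_0})$ rule, and let $\mathcal E_j=\{\|\hat{\mathbf v}_j-\mathbf v_{\mu_0}\|>\epsilon\}$. The mean regret under $P$ against $\mathbf v_{\mu_0}$ on $[1,n]$ is at most $R_{\rm A}(n)$. By (1) and Lemma 3 b),

$$\sum_jk_jP(\mathcal E_j)\le2\epsilon^{-2}\kappa_dk\log J. \tag{12}$$

Put $L=\lfloor(1-\epsilon)\log J/(D+2\epsilon)\rfloor$. For $0\le s<J'$, define a law $P_s$ in three phases.

- The first $s$ blocks follow $P$.
- The next $L$ labels are i.i.d. with law $\mu_1$.
- The remaining blocks follow the $(\mu,\mathbf v)$ rule, with $\mathbf v$ drawn independently from the prior of Lemma 3.

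We bound the mean regret against $\mathbf v$ on the interval from block $s+1$ to the end.

For $i\le L$, consider the likelihood ratio of $P_s$ to $P$ on all variables before block $s+i$. By Lemma 3 a), its logarithm is at most $\epsilon L$ plus a sum of $i-1$ i.i.d. bounded terms with $P_s$-mean $D$. By Chebyshev's inequality, the ratio is at most $e^{L(D+2\epsilon)}\le J^{1-\epsilon}$, except with $P_s$-probability $O(1/L)$. Hence

$$P_s(\mathcal E_{s+i})\le J^{1-\epsilon}P(\mathcal E_{s+i})+O(1/L).$$

Together with (12), this gives, uniformly in $i\le L$,

$$\frac1{J'}\sum_sk_{s+i}P_s(\mathcal E_{s+i})=o(k). \tag{13}$$

On these $L$ blocks, (7) gives $\|\bar H_j-H_{\mu_1}\|\le\epsilon$ once the blocks are long. In particular, $\ell(\cdot,\bar H_j)\ge-2$. Since $\|\mathbf v-\mathbf v_\mu\|\le\epsilon$, the mean regret per sample on block $s+i$ is at least

$$\Delta-C\epsilon-C\,P_s(\mathcal E_{s+i}), \tag{14}$$

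where $C$ depends only on $d$ and $K$. On every later block, (9) applies.

Finally, we average over $s$. Uniformly for $i\le L+J/\log J$,

$$\frac1{J'}\sum_sk_{s+i}\ge\frac{n-2k'i}{J'}\ge(1-o(1))\frac k{1+\epsilon}.$$

Sum (14) over the $L$ middle blocks and (9) over the next $\lfloor J/\log J\rfloor$ blocks. The remaining terms are nonnegative. Using (13), we obtain

$$\liminf\frac{R_{\rm A}(n)}{k\log J}\ge\frac1{1+\epsilon}\left[\frac{(1-\epsilon)(\Delta-C\epsilon)}{D+2\epsilon}+(1-\epsilon)^2\tau(\mu)\right].$$

Let $\epsilon\to0$ and take the supremum over the three laws. ∎

*Proof of a):* For $d=1$ there are no guards, and the preceding proof needs no condition on $K$ or on the block lengths. For general $d$, use the same one-dimensional signals. Their signs are independent and fair, so $X_t$ and $Y_t$ have conditional mean zero given the past observations. Deleting all coefficients except the first therefore cannot increase the filter's mean squared error at any time. One-tap filters are also admissible comparators of order $d$. The proof for $d=1$ used $R_{\rm A}(n)$ only to bound mean regrets under these signals, so it applies to the truncated filter. ∎

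*Proof of c):* Use the filter of Section III-B. Discarding the partial blocks at the ends of an interval costs $O(k)$. Consider, then, an interval of whole blocks ending with block $q$. Let $\bar H$ be the average of $EH_j$ over it. The best comparator is $\mathbf u=\bar H^{-1}\mathbf e\in\mathcal V$.

Since $\operatorname{dist}(\bar H,\mathcal A)\le\epsilon_k$, the matrix $\bar H$ lies in one of the balls for large $k$, say ball $c$. Write $\Gamma_c=\Gamma(A_c^{-1}\mathbf e)$. Choose a learning expert $i$ for this ball that starts with the interval and has $\|Q_0-\bar H\|\le1/M$. Let $\theta$ be the number of blocks of the interval in which it is active. The regret divided by $k$ is the expectation of a sum of three terms.

The first term is $S_{i,q}$. By (11) and Jensen's inequality,

$$ES_{i,q}\le(\Gamma_c+\eta)(\log J+O(\log\log J)). \tag{15}$$

The second term is the regret of expert $i$ against $\mathbf u$ on its $\theta$ blocks. Number them from one and put $\mathbf g_t=H_t\mathbf z_{t-1}-\mathbf e$. The function $F_t=(M+t)\ell(\cdot,Q_t)$ is minimized at $\mathbf z_t$. It satisfies $F_t-F_{t-1}=\ell(\cdot,H_t)$ and $F_t(\mathbf z_{t-1})-F_t(\mathbf z_t)=\mathbf g_t^\top Q_t^{-1}\mathbf g_t/(M+t)$. Also, $Q_t^{-1}-Q_{t-1}^{-1}=O(1/(M+t))$. By telescoping, the second term equals

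$$\sum_{t\le\theta}\frac{\mathbf g_t^\top Q_{t-1}^{-1}\mathbf g_t+2\mathbf b_c(Q_{t-1})^\top\mathbf g_t}{M+t}+M\|\mathbf u-\mathbf z_0\|_{Q_0}^2-(M+\theta)\|\mathbf u-\mathbf z_\theta\|_{Q_\theta}^2+O(1). \tag{16}$$

The event $\{t\le\theta\}$ is determined before block $t$. Hence (5) bounds the expectation of the sum by $(\kappa_d-\Gamma_c+\eta)\log J+O(1)$. The term containing $\mathbf z_0$ is $O(1/M)$.

The third term is the filter's regret against $\mathbf u$ on the rest of the interval. It is zero unless expert $i$ has retired. In that case, compare with the constant expert nearest to $\mathbf u$ that starts at the next block. Each summand of $\Psi_q$ is at most $\Psi_q$, so on every sample path the third term is at most

$$O(\log J)+\gamma_0\log\Psi_q\le O(\log J)+\gamma_0\Psi_q. \tag{17}$$

At retirement, $\|Q_\theta-\bar H\|\ge\delta_c/20$. Both matrices are bounded, dominate $I/2$, and are within $o(1)$ of Toeplitz matrices. By (T) and compactness, $\|\mathbf u-\mathbf z_\theta\|$ is then bounded below by a positive constant. The negative term in (16) thus has size $\Omega(\log^2J)$ and absorbs the $O(\log J)$ in (17). The remaining term $\gamma_0\Psi_q$ has expectation at most $\gamma_0$.

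Adding the three terms gives $R_{\rm A}(n)\le(\kappa_d+2\eta+o(1))k\log J$. Letting $\eta\to0$ sufficiently slowly proves c). ∎

We now compare adaptive regret with the other two criteria under the same number of updates.

*Corollary 1:* Consider block filters with at most $J$ blocks, and let $k=n/J\ge1$.

a) Some such filter has $R(n)=O(k+\log J)$.

b) Let $m\ge2$ and $G=\lceil J/m\rceil$. For all sufficiently large $k$, the smallest attainable $R_m(n)$ is $\Theta(n\log(1+G)/G)$, uniformly in $m$ and $J$.

*Proof:* a) Take $k_j=\lceil2nj/J^2\rceil+2d$ and $t_j=k_1+\cdots+k_j$. Then $t_J\ge n$ and $k_j\le2t_j/j$. Stop at time $n$, where an incomplete last block costs $O(k)$. As in [4], use projected gradient descent: $\hat{\mathbf v}_1=0$, and $\hat{\mathbf v}_{j+1}$ is the projection on $\mathcal V$ of $\hat{\mathbf v}_j-2k_jt_j^{-1}(H_j\hat{\mathbf v}_j-\mathbf e)$.

Since $k_j\ge2d$, the conditional mean of $H_j$ dominates $I/2$. In particular, the best comparator $\mathbf u$ lies in $\mathcal V$. With $a_j=E\|\hat{\mathbf v}_j-\mathbf u\|^2$, expanding the update gives

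$$k_jE[\ell(\hat{\mathbf v}_j,H_j)-\ell(\mathbf u,H_j)]\le\tfrac12(t_{j-1}a_j-t_ja_{j+1})+O(k_j^2/t_j).$$

The first terms telescope, and $\sum_jk_j^2/t_j\le2\sum_{j\le J}k_j/j=O(k+\log J)$.

b) For the lower bound, group the blocks into runs of $G'=\lceil J/(m-1)\rceil$ blocks, with a uniformly random offset. There are at most $m$ runs, and $G\le G'\le2G$. Use the one-dimensional signals of Theorem 1 a), with a fixed regular $\mu$ and an independent parameter $\mathbf v$ for each run. Averaging (9) over the offset gives

$$R_m(n)\ge\frac{cn}{G'}\sum_{i=1}^{G'}\frac1{i+i_0}$$

for a constant $c>0$, which has the stated order.

For the upper bound with $G$ large, restart the filter of Section III-B every $G$ blocks. Its analysis allows an arbitrary bounded history. The restarts and switches divide time into at most $2m$ intervals, each with regret $O(k\log G)$, and $mk\le2n/G$. For bounded $G$, the zero filter has regret at most $K^2n$. ∎

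*Remark:* Take $J=\lceil n/\log n\rceil$, the update rate of [2]. The best attainable $R(n)$ is $O(\log n)$, whereas the best attainable $R_{\rm A}(n)$ is $\Theta(\log^2n)$. For blocks of length $\lceil\log n\rceil$, the latter is $(\kappa_d+o(1))\log^2n$ when $K\ge2B$ or $d=1$. Also, $R_m(n)=o(n)$ is attainable if and only if $m=o(n/\log n)$. The condition $m=o(n/\log^2n)$ of [2] can thus be relaxed by exactly one logarithm.

## IV. Evaluating the Constant

1) *One tap.* Here $\mathcal A=[1,1+\rho]$ and $\tau(\mu)=\lambda(\mu)=\operatorname{Var}_\mu(H)/H_\mu^3$. At mean $1+s$, the largest variance is $s(\rho-s)$. By (3),

$$\kappa_1=3\max_{0\le s\le\rho}\frac{s(\rho-s)}{(1+s)^3},$$

with maximizer $s=\rho+1-\sqrt{\rho^2+\rho+1}$. Thus $\kappa_1=1/(2\sqrt3)$ at $\rho=1$, and $\kappa_1\sim4\rho/9$ as $\rho\to\infty$.

2) *Two taps.* All matrices $H-I$ share the eigenvectors $[1,\pm1]^\top/\sqrt2$. Their eigenvalues $c_\pm\ge0$ satisfy $c_++c_-\le2\rho$. With $s_\pm=Ec_\pm$, Cauchy–Schwarz gives $\operatorname{Cov}(c_+,c_-)\preceq2\rho\operatorname{diag}(s_\pm)$. In this basis,

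$$H_\mu^{-1/2}\Sigma_\mu H_\mu^{-1/2}\preceq\rho\operatorname{diag}\Big(\frac{s_\pm}{(1+s_\pm)^3}\Big)\preceq\frac{4\rho}{27}I .$$

For $\rho\ge1/2$, give probability $1/(4\rho)$ each to the constant and the alternating signals of amplitude $K$, and the rest to silence. Then $\lambda(\mu)=4\rho/27$ and $\tau(\mu)=(8\rho-2)/27$. Lemma 1 yields

$$16\rho-2\le27\kappa_2\le16\rho .$$

3) *Any order.* Put $C=H-I$, so that $C^2\preceq d\rho\,C$. Since $H_\mu\succeq I$,

$$\tau(\mu)\le E_\mu\|C\mathbf v_\mu\|^2\le d\rho\,\mathbf e^\top(H_\mu-I)H_\mu^{-2}\mathbf e\le d\rho/4 .$$

For $\rho\ge2$, let $C=\frac\rho2[\cos\omega(a-b)]_{a,b}$ with probability $1/\rho$, where $\omega$ is uniform on $[0,\pi]$, and let $C=0$ otherwise. Then $H_\mu=\frac32I$ and $\tau(\mu)=((d+1)\rho-2)/27$. By (3),

$$\frac{d\rho}{27}\le\kappa_d\le\frac{3d\rho}4 .$$

The condition $K\ge2B$ implies $\rho\ge4$, so these bounds apply throughout Theorem 1 b).

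## V. Concluding Remarks

The $\log^2n$ rate of [2] is optimal among FIR filters that update at $n/\log n$ instants fixed in advance. The second logarithm is due to the demand for a guarantee on every interval. A filter that competes only on $[1,n]$ can concentrate its updates near the start, but no schedule can do so near every possible starting point.

Two questions remain open. For $d\ge2$, we have not determined the leading constant when $K<2B$ or when some blocks stay short, because our guard construction then does not apply. Our converse also does not cover filters that choose their update times from the data.
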